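\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage{braket}
\usepackage{qcircuit}
\usepackage{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bC}{\boldsymbol{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On Sampling Discrete Graphical Models with Rotations and CNOTs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graphical model specifies a distribution over many variables through a collection of tables, one per clique. Piatkowski and Zoufal showed that every binary model with $d$ table entries can be sampled exactly, after post-selection, by a quantum circuit of depth $\cO(d)$. Their proof passes through a Hamiltonian, unitary embeddings, a polynomial interpolation of the exponential, and the extraction of real parts. In this work, we give a short, self-contained proof that needs none of these. A qubit with real amplitudes is an angle: a rotation adds a constant to it, and a NOT gate changes its sign. One induction shows that these two moves can evaluate any table, and the theorem follows by rejection sampling. The argument also yields a sharper statement. While the original depth bound counts gates that act on entire cliques, ours counts $d$ one-qubit rotations and fewer than $d$ CNOT gates, with no loss in success probability.
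\end{abstract}

\section{Introduction}
Discrete graphical models are a standard language for local dependencies in machine learning and statistical physics \cite{WJ}. Since their normalizing constants are hard to compute, much of inference and learning rests on the ability to draw samples.

Piatkowski and Zoufal \cite[Theorem~3.4]{PZ} proved that exact samples can be drawn by a quantum circuit whose depth is linear in the number of model parameters, and whose auxiliary qubits announce whether a run has succeeded.\footnote{All comparisons and numbered references concern the arXiv version of June 2022.} Their proof has five stages. It encodes the sufficient statistics as projectors that add up to a Hamiltonian, and it embeds each projector into a unitary. It then computes the square of a phase-shifted embedding by Pauli algebra, and matches the real part of the result with a polynomial that interpolates the exponential. Finally, it extracts real parts by a separate gadget, after showing that the extractions within one clique can be merged. We know of no other proof of the theorem in print, and recent work still describes the method through real part extraction \cite{MT}.

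In this work, we replace all five stages by following a single real number per clique. No two matrices are ever multiplied, no complex numbers occur, and no earlier result is invoked. The complete argument consists of the identities \eqref{eq:moves} and the two short proofs in the appendix.

The underlying ideas have a long history. The circuit performs von Neumann's rejection sampling \cite{vN} coherently, as in \cite{Grover,ORR}. Rotating an auxiliary qubit by an arccosine is the usual way to apply a diagonal contraction, and has been used for Ising models \cite{MFI}. Closest to our work is a proof that can be assembled from known parts. One turns each factor into an observed dummy node of a Bayesian network, in the manner of Pearl \cite{Pearl}. One then prepares that network by multiplexed rotations, following Low, Yoder and Chuang \cite{LYC}, and compiles these by a synthesis theorem. Such theorems are proved with Gray codes \cite{MVBS}, with matrix factorizations \cite{BVMS}, or, most simply, with a recursion that uses two CNOTs per step and cancels some of them afterwards \cite[Theorem~8]{SBM}.

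Our induction borrows its split into half-sum and half-difference from that recursion. However, it never constructs the multiplexed rotation as an operator, since the theorem involves only one input state. One CNOT per step then suffices, and nothing has to be undone or cancelled. This saving over the assembled proof is modest compared with the saving over \cite{PZ}. We also claim no priority for the resulting count of $2^k-1$ CNOTs for $k$ controls, which appears, up to a diagonal gate, in \cite{BVMS}.

\section{Problem formulation}
We adopt the setting of \cite{PZ} and make the cost model explicit.

\subsection{The family of models}
Let $\cC$ be the set of maximal cliques of an undirected graph on $V=\{1,\dots,n\}$. An \emph{overcomplete} binary model has one parameter $\bt_{C,\by}\in\mR$ for each $C\in\cC$ and $\by\in\{0,1\}^C$, hence $d=\sum_{C\in\cC}2^{|C|}$ parameters in total. Its sufficient statistic $\phi_{C,\by}(\bx)$ is the indicator of $\bx_C=\by$. Thus, for $\bx\in\{0,1\}^n$,
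\begin{equation}\label{eq:model}
\mP_{\bt}(\bx)=\frac{\exp(\bt^\top\phi(\bx))}{Z(\bt)}=\frac{1}{Z(\bt)}\prod_{C\in\cC}\exp(\bt_{C,\bx_C}),
\end{equation}
where $Z(\bt)$ is the partition function.

\subsection{Circuits and the sampling problem}
Our circuits are built from the matrices
\[
R(\gamma)=\begin{bmatrix}\cos\gamma&-\sin\gamma\\ \sin\gamma&\cos\gamma\end{bmatrix}
\qquad\text{and}\qquad
X=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
A gate is either a one-qubit \emph{rotation} $R(\gamma)$ or a \emph{CNOT}, which applies $X$ to one qubit when a second, controlling qubit is $\ket{1}$. We bound the depth by the total number of gates. Every qubit starts in $\ket{+}=(\ket{0}+\ket{1})/\sqrt2$.

\begin{definition}[Post-selected sampling problem]\label{def:problem}
For a circuit $\bC$ on $m=n+1+|\cC|$ qubits, let
\begin{equation}\label{eq:born}
\mP_{\bC}(\bx)=\sum_{z\in\{0,1\}}\left|\left(\bra{0}^{\otimes|\cC|}\otimes\bra{z}\otimes\bra{\bx}\right)\bC\ket{+}^{\otimes m}\right|^2 .
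\end{equation}
The task is to find $\bC$ such that $\mP_{\bC}=\delta^*\,\mP_{\bt}$ for some number $\delta^*>0$, the success probability.
\end{definition}

The main theorem of \cite{PZ} states that this task always has a solution of depth $\cO(d)$.

\section{Main Results}
Each variable receives one qubit, and each clique receives one auxiliary qubit, called its \emph{flag}. We proceed in two steps. First, we show how to turn a flag to an angle that depends arbitrarily on $k$ other qubits. Then, we choose the angles so that each flag accepts with probability proportional to its clique factor.

\subsection{The Angle}
Regard a qubit with real amplitudes as a unit vector in the plane, and measure its angle from $\ket{+}$:
\[
\ket{w_\alpha}=\cos(\pi/4+\alpha)\ket{0}+\sin(\pi/4+\alpha)\ket{1},\qquad\alpha\in\mR .
\]
The matrix $R(\gamma)$ turns the plane by $\gamma$, and $X$ reflects it in the line through $\ket{+}$. Hence
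\begin{equation}\label{eq:moves}
\ket{w_0}=\ket{+},\qquad R(\gamma)\ket{w_\alpha}=\ket{w_{\alpha+\gamma}},\qquad X\ket{w_\alpha}=\ket{w_{-\alpha}} .
\end{equation}

\begin{definition}[Angle Program]\label{def:program}
A program on $k$ input bits is a sequence of instructions that modify one real number $\alpha$. An instruction is either an addition, ``add the constant $\gamma$'', or a negation, ``change the sign if bit $v$ is $1$''. The program computes $f:\{0,1\}^k\to\mR$ if, on every input $\by$, it takes $\alpha=0$ to $f(\by)$.
\end{definition}

Read each addition as a rotation of the flag, and each negation as a CNOT from qubit $v$ to the flag. By \eqref{eq:moves}, a program that computes $f$ is then a circuit with
\begin{equation}\label{eq:load}
\ket{+}\otimes\ket{\by}\;\longmapsto\;\ket{w_{f(\by)}}\otimes\ket{\by}\qquad\text{for all }\by\in\{0,1\}^k .
\end{equation}

\begin{theorem}[Computing Tables]\label{thm:table}
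Every function $f:\{0,1\}^k\to\mR$ is computed by a program with $2^k$ additions and $2^k-1$ negations.
\end{theorem}
Appendix~\ref{proof:table} contains the proof, and Fig.~\ref{fig:edge} shows the case $k=2$.

\begin{figure}[t]
\[
\Qcircuit @C=0.8em @R=1em {
\lstick{\ket{y}} & \qw & \ctrl{2} & \qw & \qw & \qw & \ctrl{2} & \qw & \qw \\
\lstick{\ket{b}} & \qw & \qw & \qw & \ctrl{1} & \qw & \qw & \qw & \qw \\
\lstick{\ket{+}} & \gate{R(c_3)} & \targ & \gate{R(c_2)} & \targ & \gate{R(c_1)} & \targ & \gate{R(c_0)} & \qw
}
\]
\caption{The complete circuit for a clique of size two. With $s=(-1)^y$ and $t=(-1)^b$, the flag ends at the angle $c_0+s(c_1+t(c_2+sc_3))=c_0+c_1s+c_2st+c_3t$. Every function of two bits has this form.\label{fig:edge}}
\end{figure}

\subsection{The Circuit}
Running one program per clique gives the theorem of Piatkowski and Zoufal, with explicit gate counts and an explicit success probability. Write $M_C=\max_{\by}\bt_{C,\by}$.

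\begin{theorem}[Sampling Circuit]\label{thm:circuit}
For every overcomplete model over $n$ binary variables, there is a circuit $\bC=\bC_{\bt}$ on $m=n+1+|\cC|$ qubits, made of $d$ rotations and $d-|\cC|$ CNOTs and hence of depth less than $2d$, such that for all $\bx\in\{0,1\}^n$,
\begin{equation}\label{eq:main}
\mP_{\bC}(\bx)=\delta^*\,\mP_{\bt}(\bx),\qquad\text{where}\quad\delta^*=2^{-n}Z(\bt)\prod_{C\in\cC}e^{-M_C}>0 .
\end{equation}
\end{theorem}
Appendix~\ref{proof:circuit} contains the proof.

No gate touches the qubit labelled $z$ in \eqref{eq:born}. It is present only to match the original statement and can be removed. Moreover, the depth bound of \cite{PZ} charges one unit for an operator that acts on a whole clique. Under that convention even Theorem~\ref{thm:table} is unnecessary: one obtains \eqref{eq:load} by applying, for each $\by$, the rotation $R(f(\by))$ controlled on the pattern $\by$. Appendix~\ref{proof:circuit} is then the entire proof.

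The unitary Hammersley-Clifford factorization \cite[Corollary~3.5]{PZ} is retained as well.

\begin{corollary}[Clique Factorization]
The circuit is a product $\bC_{\bt}=\prod_{C\in\cC}U^C$ of commuting unitaries, where $U^C$ depends only on the parameters of $C$ and acts only on the qubits of $C$ and its flag.
\end{corollary}
Indeed, the circuit is defined as such a product. The factors commute because each preserves the basis state $\ket{\bx}$ of the variables and, given $\bx$, they act on different flags.

\section{Inference}
To sample, we measure all qubits and keep $\bx$ when every flag reads $0$. By \eqref{eq:main}, the outcomes kept from repeated runs are independent and have law $\mP_{\bt}$. Two further tasks considered in \cite{PZ} can be read off from the construction.

\subsection{Updating the Parameters}
Maximum likelihood learning needs a new circuit after each change of $\bt$. The layout of the gates depends only on the graph, so only the rotation angles have to be recomputed. By the remark in Appendix~\ref{proof:table}, this takes $\cO(|C|2^{|C|})$ operations on real numbers for clique $C$.

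\subsection{Estimating the Partition Function}
If a fraction $\tilde\delta$ of $N$ runs succeeds, then $2^n\tilde\delta\prod_Ce^{M_C}$ is an unbiased estimate of $Z(\bt)$ by \eqref{eq:main}. Since $N\tilde\delta$ is binomial, its relative variance is $(1-\delta^*)/(N\delta^*)$.

\section{Limitations}
One sample costs $1/\delta^*$ runs on average, and this can be exponential in the number of cliques. For example, $n$ isolated vertices with parameters $(0,-\ln2)$ give $\delta^*=(3/4)^n$. The original construction does no better. It subtracts a common constant $c\geq\max_CM_C$ from all parameters and, by \cite[Eq.~(7)]{PZ}, succeeds with probability $2^{-n}Z(\bt)e^{-c|\cC|}\leq\delta^*$.

The output state \eqref{eq:state} also shows what a measurement produces: a uniform $\bx$, followed by an independent biased coin for each clique. A classical computer can do the same (compare \cite{WKGS}). A speedup therefore has to come from using the state coherently, for instance by amplitude amplification as in \cite{LYC}.

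Finally, like \cite{PZ}, we assume exact rotations by arbitrary angles and place no restriction on which qubits may interact.

\section{Conclusion}
The circuit theorem for discrete graphical models follows from two elementary facts: additions and sign changes can evaluate any table, and the acceptance probabilities of independent flags multiply. The resulting proof covers the full statement, holds for one- and two-qubit gates at every clique size, and determines the success probability exactly.

\appendix

\section{Proof of Theorem \ref{thm:table}}\label{proof:table}
We use induction on $k$. For $k=0$, add the constant $f$. For $k\geq1$, separate the last input bit $b$ and write
\[
f(\by,b)=g(\by)+(-1)^b\,h(\by),
\]
where $g$ and $h$ are the half-sum and half-difference of $f(\cdot,0)$ and $f(\cdot,1)$. The induction hypothesis gives a program $A$ on the bits $\by$ that computes $g$. Since $A$ only adds constants and changes signs, it takes an arbitrary $\alpha$ to $g(\by)+\sigma(\by)\alpha$ for some sign $\sigma(\by)\in\{-1,1\}$. The hypothesis also gives a program $B$ that computes $\sigma h$. Run $B$, negate if $b=1$, and run $A$:
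\[
0\;\longmapsto\;\sigma h\;\longmapsto\;(-1)^b\sigma h\;\longmapsto\;g+(-1)^bh=f .
\]
This uses $2\cdot2^{k-1}=2^k$ additions and $2(2^{k-1}-1)+1=2^k-1$ negations.
\hfill$\blacksquare$

\medskip
We remark that the constants are cheap to find, although the proof does not need this. The positions and controlling bits of the negations do not depend on $f$. Thus $A$ and $B$ have the same sign $\sigma$, and the combined program has sign $\sigma^2(-1)^b=(-1)^b$. Consequently, $\sigma(\by)=(-1)^{\by_{k-1}}$ for $k\geq2$, and $\sigma=1$ for $k=1$. Each of the $k$ levels of the recursion therefore costs $\cO(2^k)$ arithmetic operations.

\section{Proof of Theorem \ref{thm:circuit}}\label{proof:circuit}
For each clique $C$ and each $\by\in\{0,1\}^C$, set
\[
p_C(\by)=\exp(\bt_{C,\by}-M_C)\in(0,1]
\qquad\text{and}\qquad
f_C(\by)=\arccos\sqrt{p_C(\by)}-\pi/4 .
\]
Let $U^C$ be the circuit that Theorem~\ref{thm:table} provides for $f_C$, acting on the qubits of $C$ and the flag of $C$. Let $\bC_{\bt}=\prod_{C\in\cC}U^C$. It contains $\sum_C2^{|C|}=d$ rotations and $\sum_C(2^{|C|}-1)=d-|\cC|$ CNOTs.

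Expand the variable register as $\ket{+}^{\otimes n}=2^{-n/2}\sum_{\bx}\ket{\bx}$. In each term, by \eqref{eq:load}, $U^C$ turns its own flag to the angle $f_C(\bx_C)$ and changes nothing else. Therefore
\begin{equation}\label{eq:state}
\bC_{\bt}\ket{+}^{\otimes m}
=2^{-n/2}\sum_{\bx}\Bigg[\bigotimes_{C\in\cC}\Big(\sqrt{p_C(\bx_C)}\ket{0}+\sqrt{1-p_C(\bx_C)}\ket{1}\Big)\Bigg]\otimes\ket{+}\otimes\ket{\bx}.
\end{equation}
Inserting this into \eqref{eq:born}, and using $\sum_z|\braket{z|+}|^2=1$ and \eqref{eq:model}, gives
\[
\mP_{\bC}(\bx)=2^{-n}\prod_{C\in\cC}p_C(\bx_C)
=2^{-n}Z(\bt)\Big(\prod_{C\in\cC}e^{-M_C}\Big)\mP_{\bt}(\bx),
\]
which is \eqref{eq:main}.
\hfill$\blacksquare$

\end{document}
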